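\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,times,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\alg}{\mathsf{ALG}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\eps}{\varepsilon}

\title{Coarsening Without Similarity:\\ Tight Competitive Ratios for Clustered Online Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coarsening policy for online stochastic matching groups the offline nodes into clusters, routes arrivals to clusters with fixed probabilities, and serves each cluster without looking at the weights. Zilberstein et al.\ (2026) introduced these policies for heart transplantation and showed that they are near-optimal when there are large clusters of nearly identical patients. We ask what coarsening can achieve when no two patients are alike.

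Suppose an optimal fractional matching spreads each donor over at least $d$ of the $n$ patients. We prove that the best guarantee of coarsening is a staircase in $d$: it tends to $1-e^{-b}b^b/b!$ whenever $n^{1-1/b}\ll d\ll n^{1-1/(b+1)}$. It tends to $1$ exactly when $d=n^{1-o(1)}$, and we find the sharp rate for $d\le n/2$. A polynomial-time algorithm attains these ratios, edge by edge and for arbitrary weights. It follows that coarsening is asymptotically optimal on waitlists sampled from any fixed population, for every bounded benefit function. Our rounding method also gives a bicriteria approximation scheme for choosing the best clusters.
\end{abstract}

\section{Introduction}

In online stochastic matching, requests drawn from a known distribution must be assigned on arrival to a fixed set of resources. Heart allocation is a pressing example. The waitlist is known, future donors are not, and an organ cannot be stored. A policy is judged by its \emph{competitive ratio}, the fraction it collects of the expected value of the best matching in hindsight.

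Zilberstein, Anagnostides, Sollie, Kilic and Sandholm~\cite{ZASKS} proposed a simple design for this problem, called \emph{coarsening}. Patients are divided into clusters. A linear program, solved once, fixes the probability of sending each type of donor to each cluster. The recipient is then drawn at random from the free members of that cluster. The dispatcher never needs to know who has already been served. If the clusters have size $b$, and the weights in each are within a factor $1\pm\delta$ of a representative, the competitive ratio is at least $(1-O(\sqrt{\log b/b}))(1-2\delta)$. In their simulations, coarsening raises the ratio from $0.63$ to $0.91$.

This analysis attributes the gain to similarity among patients. Yet the same authors observe that performance stays high when the clustering error is large. This leads to our question.
\begin{center}
\emph{Does coarsening need similar patients? If not, what determines how well it can do?}
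\end{center}

\subsection{Our contributions}

We show that similarity is not needed. It is enough that donors have many suitable recipients, and we determine how many. Call a fractional matching \emph{$d$-spread} if no donor type sends more than a $1/d$ share of its flow to one patient. Among instances with $n$ patients and a $d$-spread optimal fractional matching, the best ratio that coarsening can guarantee has the following limits (Theorem~\ref{thm:stair}). Here $x\ll y$ means $x/y\to0$.

\begin{center}
\begin{tabular}{lcl}
\toprule
Spread & Cluster size & Optimal ratio\\
\midrule
$1\ll d\ll n^{1/2}$ & $1$ & $1-1/e\approx0.632$\\
$n^{1/2}\ll d\ll n^{2/3}$ & $2$ & $1-2/e^2\approx0.729$\\
$n^{2/3}\ll d\ll n^{3/4}$ & $3$ & $1-9/(2e^3)\approx0.776$\\
$n^{1-1/b}\ll d\ll n^{1-1/(b+1)}$ & $b$ & $1-e^{-b}b^b/b!$\\
$d=n/K$ with $2\le K\le n^{o(1)}$ & $\sim\ln n/\ln K$ & $1-(1+o(1))\sqrt{\ln K/(2\pi\ln n)}$\\
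\bottomrule
\end{tabular}
\end{center}

In every row there are instances on which the similarity assumption of~\cite{ZASKS} allows only singleton clusters, whose ratio is $1-1/e$. Our impossibility result covers all partitions, all routing probabilities and all fixed service orders.

The algorithm builds its clusters from the fractional matching and never compares the weight vectors of two patients. It preserves the probability of every patient--donor pair up to the stated factor (Theorem~\ref{thm:spread}). The main tool is a rounding theorem that turns overlapping fractional clusters into disjoint ones (Theorem~\ref{thm:round}). We derive three further results from it.
\begin{itemize}
\item For fixed $\eps$, we can find in polynomial time a coarsening policy within a factor $1-O(\eps)$ of the best partition into clusters of size at least $\mathrm{poly}(1/\eps)$. No assumption is made on the error of that partition (Theorem~\ref{thm:best}).
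\item On every instance with no more donors than patients, clusters of size $b$ compete with an omniscient allocator confined to random regions of $o(n^{1/b})$ patients. The exponent $1/b$ is optimal (Corollary~\ref{cor:regions}).
\item If the waitlist is sampled from a fixed population, the ratio of coarsening tends to $1$ for every bounded benefit function, however irregular (Corollary~\ref{cor:stable}).
\end{itemize}

\section{Related work}

\paragraph{Coarsening} The closest work is~\cite{ZASKS}, from which we take the class of policies. Its theorems include variants with a few bad clusters or with averaged errors, and all of them charge for differences between members of a cluster. They build on the $b$-matching algorithm of Brubach et al.~\cite{BSSX}. With singleton clusters, coarsening is the Suggested Matching algorithm of Feldman et al.~\cite{FMMM}. The constant $1-e^{-b}b^b/b!$ is well known for $b$ \emph{identical} copies of a resource~\cite{AHL}. We determine when it can be obtained from resources that all differ. We know of no earlier tight analysis of the best choice of clusters.

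\paragraph{Online matching} For unrestricted algorithms and Poisson arrivals, the optimal worst-case ratio is $1-e^{1-e}$ without weights~\cite{DFM}, and lies between $0.7004$ and $0.7014$ with edge weights~\cite{FM}. Ratios near $1$ therefore require some structure. Spread is known to help more powerful algorithms. Cohen and Wajc~\cite{CW} obtain a ratio tending to $1$ on $d$-regular graphs as $d\to\infty$, by tracking which nodes are free. Ahmadian, Cohen and Roghani~\cite{ACR} use spread fractional solutions to let each arrival report a few edges to an offline matcher. Chen et al.~\cite{CKKZ} compare an adaptive re-solving policy with the hindsight optima of smaller markets, and we borrow this kind of benchmark in Section~\ref{sec:app}. None of these algorithms is a coarsening policy.

\paragraph{Probabilistic tools} Drawing a cluster from the neighborhood of a random donor is a form of dependent random choice~\cite{FS}. Our routing rule is a likelihood ratio, in the spirit of the likelihood encoder in source coding~\cite{SCP}. Rounding fractional hypergraph matchings with small codegrees is classical~\cite{Kahn}. We use the product structure of our clusters to round in one step, with bounds polynomial in the cluster size. Instances with uniformly random neighborhoods are standard hard examples~\cite{MOS}. Finally, $1-1/b$ is the K\H{o}v\'ari--S\'os--Tur\'an exponent~\cite{KST}; Remark~\ref{rem:tiling} explains the connection.

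\section{Coarsening without similarity}

This section defines the policies and states our main results. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Linear programming formulation and coarsening policies}

There is a set $U$ of $n$ offline nodes (patients) and a finite set $V$ of online types (donors). Each pair has a weight $w_{u,v}\ge0$, which is zero for a missing edge. In each of $T$ independent rounds, type $v$ arrives with probability $r_v/T$, where $r_v>0$ and $\sum_v r_v=T$. Every match succeeds, as in the simulations of~\cite{ZASKS}. We write $\opt$ for the maximum weight of a matching in hindsight. Its expectation is at most the value of
\begin{equation}\label{eq:lp}
\max_{f\ge0}\ \sum_{u,v}w_{u,v}f_{u,v}
\quad\text{s.t.}\quad
\sum_v f_{u,v}\le1\ \ \forall u,\qquad
f_v:=\sum_u f_{u,v}\le r_v\ \ \forall v .
\end{equation}
A feasible solution of~\eqref{eq:lp} is a \emph{plan}.

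\begin{definition}[Coarsening policy]
Before the first arrival, and possibly at random, a \emph{coarsening policy} chooses disjoint clusters $C\subseteq U$, an order on each cluster, and probabilities $\varphi(C,v)$ with $\sum_C\varphi(C,v)\le1$. An arrival of type $v$ is sent to $C$ with probability $\varphi(C,v)$, independently of the past. It is matched to the first free member of $C$, whatever the weight. It is discarded if it is not routed or if $C$ is exhausted. The \emph{load} of $C$ is $\sum_v r_v\varphi(C,v)$.
\end{definition}

A uniformly random order gives the selection rule in the main experiments of~\cite{ZASKS}, and all our algorithms use it. Nodes outside the clusters receive no flow. We write
\[
c_b:=\frac{\E\min\{\Poi(b),b\}}{b}=1-\frac{e^{-b}b^b}{b!}.
\]
By Stirling's formula, $1-c_b$ is at most $1/\sqrt{2\pi b}$ and is asymptotic to it.

\subsection{The optimal competitive ratio of coarsening}

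\begin{definition}[Spread]
For $1\le d\le n$, a plan $f$ is \emph{$d$-spread} if $f_{u,v}\le f_v/d$ for all $u,v$. An instance is \emph{$d$-spread} if \eqref{eq:lp} has a $d$-spread optimal solution.
\end{definition}

For example, every unweighted $d$-regular bipartite graph with unit rates is $d$-spread. The spread constraints are linear, so on any instance the best $d$-spread plan can be computed in polynomial time. Our first theorem shows that a sufficiently spread plan can always be implemented by coarsening.

\begin{theorem}\label{thm:spread}
Let $b\ge1$ be an integer, let $0<\eps\le1/20$, and let $f$ be a $d$-spread plan with
\begin{equation}\label{eq:cond}
d\ge 100\,b^2\eps^{-6}\qquad\text{and}\qquad (n/d)^b\le \eps^4n/b .
\end{equation}
In expected time polynomial in $n$ and $|V|$, we can sample a coarsening policy with clusters of size $b$ such that, for all $u$ and $v$,
\[
\pr[u\text{ is matched to an arrival of type }v]\ \ge\ (1-10\eps)\,c_b\,f_{u,v}.
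\]
The policy depends only on $f$ and the rates, and it never matches a pair with $f_{u,v}=0$.
\end{theorem}

Thus the policy collects a $(1-10\eps)c_b$ fraction of the value of $f$ under every nonnegative objective at once. The plan need not be optimal.

The second condition in~\eqref{eq:cond} has a simple meaning. To fill a cluster with useful matches, we need donors of total rate $b$ that suit all of its members. If each donor suits a random set of $d$ patients and $T=n$, the available rate is about $n(d/n)^b$. Theorem~\ref{thm:spread} says that no arrangement of the weights is much worse than this random one.

To state the matching bound, let $\kappa(n,d)$ be the infimum, over all $d$-spread instances with $n$ offline nodes and $\E[\opt]>0$, of the best ratio $\E[\alg]/\E[\opt]$ of a coarsening policy.

\begin{theorem}\label{thm:stair}
Let $n\to\infty$ and let $d=d(n)$ be an integer.
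\begin{enumerate}
\item[(i)] If $n^{1-1/b}\ll d\ll n^{1-1/(b+1)}$ for a fixed integer $b\ge1$, then $\kappa(n,d)\to c_b$.
\item[(ii)] If $d\le n/2$ and $\beta:=\ln n/\ln(n/d)\to\infty$, then
$\displaystyle\kappa(n,d)=1-\frac{1+o(1)}{\sqrt{2\pi\beta}}$.
\end{enumerate}
\end{theorem}

Since $\kappa(n,d)$ is nondecreasing in $d$, it follows that $\kappa(n,d)\to1$ if and only if $d=n^{1-o(1)}$.

Both upper bounds come from one instance, $H(n,d)$. It has $T=n$, its types are all the $d$-subsets of $U$ with equal rates, and $w_{u,v}=\mathbf 1[u\in v]$. Any two patients are separated by a type that gives one of them weight $1$ and the other weight $0$. Hence no cluster of two or more patients has relative error $\delta<1$. Nevertheless, coarsening is near-optimal on this instance once $d=n^{1-o(1)}$.

\begin{remark}
The upper bounds use both defining features of coarsening: fixed routing, and a service order that ignores the donor. They do not apply to the re-routing and greedy variants in the appendices of~\cite{ZASKS}. Indeed, the greedy algorithm has ratio at least $1-1/d$ on $H(n,d)$. The losses in Theorem~\ref{thm:stair} are therefore also the worst-case losses of coarsening against the best \emph{online} algorithm.
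\end{remark}

\section{Capacitated clustering from a plan}

Although the clusters need not be homogeneous, they must be chosen with care. Suppose the graph consists of two disjoint complete bipartite graphs of equal size. A large random cluster mixes the two halves, and about half of its matches are worthless. We therefore first describe good clusters fractionally and then round them.

\subsection{Fractional coarsenings and their rounding}

From now on, a \emph{tuple} is an ordered list $C$ of $b$ distinct nodes of $U$. For a distribution $P$ on $U$, write $P(C)=\prod_{u\in C}P(u)$.

\begin{definition}[Fractional coarsening]
Fix $b\ge1$, $0<\eps\le1/20$ and $d\ge100b^2\eps^{-6}$. A \emph{fractional coarsening} has a finite set of labels $z$. Each label has a mass $a_z\ge0$ and a distribution $P_z$ on $U$ with $\max_uP_z(u)\le1/d$. There are also routing values $\rho(z,C,v)\in[0,\eps^3]$. With $\lambda(z,C):=a_zP_z(C)/b$, we require
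\begin{align}
\textstyle\sum_z a_zP_z(u)&\le1 &&\text{for all }u,\label{eq:F1}\\
\textstyle\sum_v r_v\,\rho(z,C,v)&\le b &&\text{for all }z,C,\label{eq:F2}\\
\textstyle\sum_{z,C}\lambda(z,C)\,\rho(z,C,v)&\le1 &&\text{for all }v.\label{eq:F3}
\end{align}
Its \emph{flow} on the pair $(u,v)$ is $F_{u,v}:=\frac{r_v}{b}\sum_z\sum_{C\ni u}\lambda(z,C)\rho(z,C,v)$.
\end{definition}

We want to open the cluster $C$ with label $z$ with probability about $\lambda(z,C)$, and then route $v$ to it with probability about $\rho(z,C,v)$. Opening clusters independently would make them overlap heavily. Algorithm~\ref{alg:round} instead lets the patients choose among sampled \emph{anchors}. This makes the clusters disjoint while keeping any three disjoint pools nearly independent, which is all the analysis needs.

\begin{algorithm}[ht]
\caption{Rounding a fractional coarsening}\label{alg:round}
\begin{algorithmic}[1]
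\STATE Set $R=b/\eps$ and $p_z(u)=RP_z(u)$.
\STATE For each $z$ independently, create $\Poi((1-\eps)a_z/R)$ anchors with label $z$. Each anchor has a pool, initially empty.
\STATE Call $u$ \emph{overloaded} if the sum of $p_z(u)$ over all anchors exceeds $1$.
\STATE Independently of the other nodes, each $u$ joins the pool of each anchor with probability $p_z(u)$, where $z$ is the anchor's label. These events are mutually exclusive if $u$ is not overloaded, and independent if it is.
\STATE Delete every pool that is empty, contains an overloaded node, or has more than $2R$ members.
\STATE Order each remaining pool uniformly at random and cut it into consecutive \emph{blocks} of length $b$, dropping the remainder. The blocks are the clusters, and they inherit the label of their anchor.
\STATE Let $S_v$ be the sum of $\rho(z,C,v)$ over all clusters $(z,C)$. Set $\varphi(C,v)=\rho(z,C,v)/\max\{1,S_v\}$.
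\STATE Serve each cluster in a fresh uniformly random order.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:round}
Algorithm~\ref{alg:round} returns a coarsening policy whose clusters have size $b$ and load at most $b$. For all $u$ and $v$,
\begin{equation}\label{eq:flow}
\E\Big[\frac{r_v}{b}\sum_{\text{clusters }C\ni u}\varphi(C,v)\Big]\ \ge\ (1-8\eps)F_{u,v},
\end{equation}
and $u$ is matched to type $v$ with probability at least $(1-8\eps)c_bF_{u,v}$.
\end{theorem}

For Theorem~\ref{thm:spread}, the labels are the donor types, with $P_v(u)=f_{u,v}/f_v$. Each cluster is drawn for one donor type. Its capacity is then shared among all types in proportion to how likely each was to have produced it. A small reserve of uniformly random clusters protects rare types.

\begin{remark}\label{rem:tiling}
Apply this construction to the uniform plan of a $d$-regular bipartite graph with unit rates, under~\eqref{eq:cond}. Some outcome routes total flow at least $(1-10\eps)n$, always from a vertex to a cluster of its neighbors. By integrality of flows, we may take this flow to be integral. At most $10\eps n$ clusters then have load below $b$. The others form disjoint copies of $K_{b,b}$ covering at least $(1-10b\eps)n$ vertices on each side. For bipartite hosts, this extends the almost-perfect packing theorem of K\"uhn and Osthus~\cite{KO} from linear degree to $d\gg n^{1-1/b}$. For linear degree, a much smaller leftover is known~\cite{LMS}.
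\end{remark}

\subsection{Competing with the best partition}

Finding clusters of minimum error is computationally hard, and \cite{ZASKS} uses heuristics for this step. Rounding lets us optimize the value of the clusters directly. For $K\subseteq U$, let $\bar w_{K,v}$ be the mean of $w_{u,v}$ over $u\in K$. For a partition $\mathcal U$ of $U$, let
\[
\mathrm{LP}(\mathcal U)=\max_{\varphi\ge0}\Big\{\sum_{K\in\mathcal U}\sum_v r_v\varphi(K,v)\bar w_{K,v}\ :\ \sum_v r_v\varphi(K,v)\le|K|\ \ \forall K,\quad\sum_K\varphi(K,v)\le1\ \ \forall v\Big\}.
\]
This is the program solved in the experiments of~\cite{ZASKS}. It bounds the value of every coarsening policy on $\mathcal U$ with uniformly random service orders.

\begin{theorem}\label{thm:best}
Fix $0<\eps\le1/20$, and put $b=\lceil\eps^{-2}\rceil$ and $B=\lceil100b^2\eps^{-6}\rceil$. On any instance, in expected time polynomial in $n^B$ and the input size, we can sample a coarsening policy with clusters of size $b$ such that
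\[
\E[\alg]\ge(1-10\eps)\,\mathrm{LP}(\mathcal U)
\]
for every partition $\mathcal U$ whose parts all have size at least $B$.
\end{theorem}

The guarantee is bicriteria because our clusters are smaller than those of the benchmark. It needs neither similarity nor the density condition in~\eqref{eq:cond}.

\section{Application to transplant waitlists}\label{sec:app}

We now show that valuable spread plans exist under natural conditions. Organs are scarce, so we assume $T\le n$ in this section.

\subsection{Competing with omniscient regions}

Assign every patient and every arriving donor, independently and uniformly, to one of $M\le n$ regions. A region has $k=n/M$ patients on average. Let $\opt^{(k)}$ be the weight of the best matching in hindsight that stays within regions. It is close to $\opt$ when a market of size $k$ already offers almost the same quality of matches as the whole market.

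\begin{corollary}\label{cor:regions}
Suppose $T\le n$ and \eqref{eq:cond} holds with $d=\eps n/k$. For arbitrary weights, the policy of Theorem~\ref{thm:spread} for the best $d$-spread plan satisfies
\[
\E[\alg]\ge(1-11\eps)\,c_b\,\E[\opt^{(k)}].
\]
In particular, for fixed $b$ and $k\ll n^{1/b}$, coarsening obtains $(c_b-o(1))\E[\opt^{(k)}]$. If instead $b\ge2$ and $k\gg n^{1/b}$, there are instances with $T=n$ on which no coarsening policy obtains more than $(c_{b-1}+o(1))\E[\opt^{(k)}]$.
\end{corollary}

\subsection{Population stability suffices}

The study~\cite{ZASKS} reports two features of the US waitlist: its population is largely stable over time, and it contains large groups of similar patients. An idealized form of the first feature is already enough for asymptotic optimality.

\begin{assumption}[Stable population]\label{ass:stable}
The $n$ patients and the $T=\lceil\theta n\rceil$ donors are independent samples from two fixed distributions on arbitrary feature spaces, where $\theta\in(0,1]$ is fixed. The weight of a pair is a fixed, bounded, nonnegative, measurable function of its features, and is not almost surely zero.
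\end{assumption}

\begin{corollary}\label{cor:stable}
Under Assumption~\ref{ass:stable}, there are coarsening policies with $\E[\alg]/\E[\opt]\to1$ as $n\to\infty$. Both expectations include the draw of the waitlist.
\end{corollary}

\section{Conclusions}

Coarsening does not require the members of a cluster to resemble each other. It requires enough donors that suit all of them. Spread $d\gg n^{1-1/b}$ always provides such donors for clusters of size $b$, and no smaller order of spread does. This determines the optimal ratio of coarsening away from the transitions $d=\Theta(n^{1-1/b})$. The ratio inside those windows remains open, as does the best dependence of $B$ on $\eps$ in Theorem~\ref{thm:best}.

\section*{Impact statement}

These results are theoretical. Our constants are far too large to certify a ratio for a waitlist of a few thousand patients, and we have run no clinical simulations. The model omits changes in the waitlist and declined offers. The edge-by-edge guarantee approximately preserves each patient's allocation under the plan, so it also preserves any inequity in that plan.

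\appendix
\section{Omitted proofs}\label{sec:proofs}

\subsection{A single cluster}

A cluster of load $\ell$ receives $N\sim\mathrm{Bin}(T,\ell/T)$ arrivals. Put
\[
\mu_b=\pr[\Poi(b)<b],\qquad \nu_b=\pr[\Poi(b)>b],
\]
so that $\mu_b+\nu_b=c_b$. The first part of the next lemma is standard.

\begin{lemma}\label{lem:poisson}
(a) If $\ell\le b$, then $\E\min\{N,b\}\ge c_b\ell$.

(b) For every load $\ell$ and integer $1\le k\le b$, we have $\E\min\{N,k\}\le\mu_b\ell+\nu_bk+\ell\sqrt{b/T}$.
\end{lemma}

\begin{proof}
Let $h_k(\ell)=\E\min\{\Poi(\ell),k\}$. Its derivative $\pr[\Poi(\ell)<k]$ is decreasing, so $h_k$ is concave.

(a) A Bernoulli variable is dominated in convex order by the Poisson variable with the same mean, and this order is preserved by independent sums. Hence $\E\min\{N,b\}\ge h_b(\ell)\ge(\ell/b)h_b(b)=c_b\ell$.

(b) The tangent to $h_b$ at $b$ gives $h_b(x)\le\mu_bx+\nu_bb$. Take $b$ independent $\Poi(\ell/k)$ variables. Given their total, the sum of the first $k$ has mean $k/b$ times the total. Jensen's inequality therefore gives
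\[
h_k(\ell)\le(k/b)\,h_b(b\ell/k)\le\mu_b\ell+\nu_bk .
\]
A $\mathrm{Bernoulli}(q)$ variable can be coupled to exceed a $\Poi(q)$ variable with probability $q-1+e^{-q}\le q^2$. Summing over the rounds shows that $\E\min\{N,k\}-h_k(\ell)\le\ell^2/T$. This difference is also at most $b$, and $\min\{b,\ell^2/T\}\le\ell\sqrt{b/T}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:round}}

Put $\tau=R/d$, so that $p_z(u)\le\tau$. Our assumptions give $R\ge1/\eps\ge20$ and $R\tau\le\eps^4/100$. In particular, $3\tau\le\eps/2$.

The surviving pools contain no overloaded node, so they are disjoint. Step 7 ensures that $\sum_C\varphi(C,v)\le1$, and \eqref{eq:F2} bounds each load by $b$. It remains to prove the two lower bounds.

An \emph{item} is a pair $I=(z,\sigma)$, where $\sigma$ is a sequence of distinct nodes with $1\le|\sigma|\le2R$. Two items are \emph{disjoint} if their sequences share no node. Let $X_I$ indicate that $\sigma$ is a surviving ordered pool with label $z$. Distinct items that are not disjoint never occur together. Define
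\[
\Lambda(I)=(1-\eps)\frac{a_z}{R}\cdot\frac{e^{-R}}{|\sigma|!}\prod_{u\in\sigma}p_z(u).
\]

\begin{lemma}\label{lem:three}
If $k\le3$ and the items $I_1,\dots,I_k$ are pairwise disjoint, then
\[
(1-\eps^2)\prod_i\Lambda(I_i)\ \le\ \E\prod_iX_{I_i}\ \le\ (1+\eps^2)\prod_i\Lambda(I_i).
\]
\end{lemma}

\begin{proof}
Write $I_i=(z_i,\sigma_i)$. The product $\prod_iX_{I_i}$ counts the lists of $k$ distinct anchors whose $i$th anchor has label $z_i$ and surviving ordered pool $\sigma_i$. For a Poisson variable $Y$ and a function $g\ge0$, we have $\E[Yg(Y)]=\E[Y]\,\E[g(Y+1)]$. Applying this $k$ times gives
\[
\E\prod_iX_{I_i}=\pr[\mathcal A]\cdot\prod_i(1-\eps)\frac{a_{z_i}}R .
\]
Here we add $k$ extra anchors with labels $z_1,\dots,z_k$ to those of Step 2, and $\mathcal A$ is the event that their ordered pools equal $\sigma_1,\dots,\sigma_k$ and survive.

Let $W$ be the set of nodes in these sequences, so $|W|\le6R$. Let $s(u)=\sum_ip_{z_i}(u)$, so $s(u)\le3\tau$ and $\sum_us(u)=kR$. Condition on the anchors. If a node of $W$ is overloaded, then $\mathcal A$ fails. Otherwise its conditional probability is
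\[
\prod_i\Big(\frac1{|\sigma_i|!}\prod_{u\in\sigma_i}p_{z_i}(u)\Big)\cdot\prod_{u\notin W}q_u,
\]
where $q_u$ is the probability that $u$ avoids all $k$ pools. Whether or not $u$ is overloaded, $1-s(u)\le q_u\le e^{-s(u)}$. Using $1-x\ge e^{-x-x^2}$ on $[0,1/2]$, we obtain
\[
e^{-kR-9R\tau}\le\prod_{u\notin W}q_u\le e^{-kR+18R\tau}.
\]
The upper bound follows, since $e^{18R\tau}\le1+\eps^2$.

For the lower bound, fix $u\in W$. By~\eqref{eq:F1}, the sum of $p_z(u)$ over the anchors of Step 2 has mean at most $1-\eps$ and variance at most $\tau$. The extra anchors add at most $\eps/2$. By Chebyshev's inequality, $u$ is overloaded with probability at most $4\tau/\eps^2$. So some node of $W$ is overloaded with probability at most $24R\tau/\eps^2\le\eps^2/4$. Finally, $(1-\eps^2/4)e^{-9R\tau}\ge1-\eps^2$.
\end{proof}

\begin{lemma}\label{lem:blocks}
For every label $z$ and tuple $C$, the sum of $\Lambda(z,\sigma)$ over the items that have $C$ as a block lies between $(1-5\eps)\lambda(z,C)$ and $\lambda(z,C)$.
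\end{lemma}

\begin{proof}
Consider a sequence of $L\sim\Poi(R)$ independent draws from $P_z$. Then $\Lambda(z,\sigma)$ is $(1-\eps)a_z/R$ times the probability that this sequence equals $\sigma$. Given $L$, each of its $\lfloor L/b\rfloor$ blocks equals $C$ with probability $P_z(C)$. Since $\E\lfloor L/b\rfloor\le R/b$, the upper bound follows.

Now condition on a value $L\le2R$ and on a specified block being $C$. Any two entries coincide with probability at most $1/d$. Thus all entries are distinct with probability at least $1-2R^2/d\ge1-\eps$, and in that case no other block equals $C$. Moreover,
\[
\E\big[\lfloor L/b\rfloor\,\mathbf 1[L\le2R]\big]\ \ge\ \frac Rb\,\pr[L\le2R-1]-1\ \ge\ (1-3\eps)\frac Rb .
\]
The last step uses $\pr[L>2R-1]\le R/(R-1)^2\le2\eps$ and $R/b=1/\eps$. The sum is therefore at least $(1-\eps)^2(1-3\eps)\lambda(z,C)$.
\end{proof}

We next show that the normalization in Step 7 costs little, even conditionally on a given pool.

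\begin{lemma}\label{lem:normalize}
For every item $I$ and type $v$, we have $\E[X_I/\max\{1,S_v\}]\ge(1-3\eps)\Lambda(I)$.
\end{lemma}

\begin{proof}
For an item $J=(z,\sigma)$, let $h(J)$ be the sum of $\rho(z,C,v)$ over the blocks $C$ of $\sigma$. Then $h(J)\le(2R/b)\eps^3=2\eps^2$. Summing over the items $J$ disjoint from $I$, define
\[
Y=\sum_JX_Jh(J),\qquad m=\sum_J\Lambda(J)h(J).
\]
Lemma~\ref{lem:blocks} and \eqref{eq:F3} give $m\le1$. By Lemma~\ref{lem:three},
\begin{align*}
\E[X_I]&\le(1+\eps^2)\Lambda(I),\\
\E[X_IY]&\ge(1-\eps^2)\Lambda(I)\,m,\\
\E[X_IY^2]&\le(1+\eps^2)\Lambda(I)\,(m^2+2\eps^2m).
\end{align*}
In the last line, $2\eps^2m$ accounts for the diagonal terms, and only disjoint pairs contribute to the others. Expanding the square gives
\[
\E[X_I(Y-m)^2]\le\big(4\eps^2+2\eps^2(1+\eps^2)\big)\Lambda(I)\le6.01\,\eps^2\Lambda(I).
\]
By Cauchy--Schwarz, $\E[X_I|Y-m|]\le2.5\,\eps\Lambda(I)$. When $X_I=1$ we have $S_v=h(I)+Y$, and so
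\[
\frac1{\max\{1,S_v\}}\ge1-(S_v-1)_+\ge1-2\eps^2-|Y-m|.
\]
The expectation in the lemma is thus at least $\big((1-2\eps^2)(1-\eps^2)-2.5\eps\big)\Lambda(I)\ge(1-3\eps)\Lambda(I)$.
\end{proof}

Fix $(z,C)$ and sum Lemma~\ref{lem:normalize} over the items with label $z$ that have $C$ as a block. By Lemma~\ref{lem:blocks}, the expected routing probability from $v$ to $(z,C)$, taken as zero if this cluster is absent, is at least $(1-8\eps)\lambda(z,C)\rho(z,C,v)$. Summing over $z$ and $C\ni u$ proves~\eqref{eq:flow}.

Finally, condition on the clusters and routing probabilities, and let $C\ni u$ have load $\ell\in(0,b]$. Given their number $N$, the arrivals sent to $C$ are independent, and each has type $v$ with probability $r_v\varphi(C,v)/\ell$. The service order is uniform, so $u$ is matched to type $v$ with probability
\[
\frac{\E\min\{N,b\}}{b}\cdot\frac{r_v\varphi(C,v)}{\ell}\ \ge\ c_b\,\frac{r_v}{b}\,\varphi(C,v),
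\]
by Lemma~\ref{lem:poisson}(a). Together with~\eqref{eq:flow}, this completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:spread}}

If $\max_uP(u)\le1/d$, then a union bound over pairs of positions gives
\begin{equation}\label{eq:marginal}
\sum_{C\ni u}P(C)\ \ge\ bP(u)\Big(1-\frac{b^2}{2d}\Big)\ \ge\ (1-\eps)\,bP(u).
\end{equation}

Types with $f_v=0$ are never routed. Every other type $v$ is a label, with $a_v=(1-\eps)f_v$ and $P_v(u)=f_{u,v}/f_v$. One more label has mass $\eps n$ and the uniform distribution. All these distributions are bounded by $1/d$, and \eqref{eq:F1} holds. Put
\[
D(C)=\sum_za_zP_z(C),\qquad \rho(z,C,v)=\frac{b\,a_vP_v(C)}{r_v\,D(C)} .
\]
Condition~\eqref{eq:F2} is immediate. Since $\sum_z\lambda(z,C)=D(C)/b$, the left side of~\eqref{eq:F3} equals $(a_v/r_v)\sum_CP_v(C)\le1$. The uniform label ensures $D(C)\ge\eps n^{1-b}$, so \eqref{eq:cond} gives
\[
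\rho(z,C,v)\le\frac{b\,(n/d)^b}{\eps n}\le\eps^3 .
\]
We therefore have a fractional coarsening. By~\eqref{eq:marginal}, its flow satisfies
\[
F_{u,v}=\frac{a_v}{b}\sum_{C\ni u}P_v(C)\ge(1-\eps)^2f_{u,v}.
\]
Theorem~\ref{thm:round} now gives the stated probability. Type $v$ is routed to $C$ only if $P_v(C)>0$, that is, only if $f_{u,v}>0$ for every $u\in C$. The expected number of anchors is at most $n$, and $\rho$ is evaluated only on the at most $n/b$ clusters that are formed. This gives the running time. \qed

\subsection{Proof of Theorem~\ref{thm:stair}}

\paragraph{Lower bounds} We apply Theorem~\ref{thm:spread} to a $d$-spread optimal plan, whose value is at least $\E[\opt]$.

In case (i), $d\to\infty$ and $(n/d)^b/n\to0$. Hence \eqref{eq:cond} holds for some sequence $\eps\to0$, and $\kappa(n,d)\ge c_b-o(1)$.

In case (ii), $\beta\le\log_2n$ and $d=n^{1-1/\beta}\ge\sqrt n$ for large $n$. Fix $\xi\in(0,1)$, and take $b=\lfloor(1-\xi)\beta\rfloor$ and $\eps=1/\ln n$. Then $(n/d)^b\le n^{1-\xi}$, so \eqref{eq:cond} holds for large $n$. As $\eps=o(\beta^{-1/2})$,
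\[
1-\kappa(n,d)\le\frac{1+o(1)}{\sqrt{2\pi(1-\xi)\beta}} .
\]
Now let $\xi\to0$.

\paragraph{The hard instance} Consider $H(n,d)$ and put $p=d/n$. Splitting each type equally among its $d$ neighbors is a $d$-spread plan of value $n$, which is optimal. Under the greedy algorithm, the $t$th arrival finds at least $j=n-t+1$ free nodes. It has no free neighbor with probability at most $(1-j/n)^d\le e^{-jp}$. Since $\sum_{j\ge1}e^{-jp}\le n/d$,
\begin{equation}\label{eq:greedy}
\E[\opt]\ge n-n/d .
\end{equation}

\paragraph{The value of one cluster} Condition on the choices that a coarsening policy makes before the first arrival. Consider a cluster $C$ with service order $u_1,\dots,u_s$ and load $\ell>0$. Let $N\sim\mathrm{Bin}(n,\ell/n)$ be the number of arrivals sent to it. Let $q_i$ be the probability that an arrival is adjacent to $u_i$, given that it is sent to $C$. The expected value collected by $C$ is
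\[
\mathrm{val}(C)=\sum_{i=1}^s\pr[N\ge i]\,q_i .
\]
For real $x\ge0$, let $g(x)=\E\min\{N,x\}$. This function has slope $\pr[N\ge i]\le\ell$ on $[i-1,i]$. The slopes decrease and $0\le q_i\le1$, so $\mathrm{val}(C)\le g(\sum_iq_i)$.

Let $J=|C\cap v|$ for a uniformly random type $v$. Its law depends on $C$ only through $s$. The sum $\sum_iq_i$ is the mean of $J$ conditioned on being sent to $C$, an event of probability $\ell/n$. Hence, for every real $k\ge0$,
\begin{equation}\label{eq:one}
\mathrm{val}(C)\le g(k)+\ell\Big(\sum_iq_i-k\Big)_+\le g(k)+n\,\E(J-k)_+\le g(k)+ns\,\pr[J>k].
\end{equation}

Fix any integer $b\ge1$, and put $\gamma=\nu_b/(1-\mu_b)\in(0,1)$. We use two choices of $k$. For $k=\min\{s,b\}$, Lemma~\ref{lem:poisson}(b) gives $g(k)\le\mu_b\ell+\nu_bs+\ell\sqrt{b/n}$. For $k=\gamma s$,
\[
g(k)\le\min\{\ell,k\}\le\mu_b\ell+(1-\mu_b)k=\mu_b\ell+\nu_bs .
\]
Let $\eta(s)=n\min\{\pr[J>b],\pr[J>\gamma s]\}$. The loads of the clusters sum to at most $n$, and so do their sizes. Summing~\eqref{eq:one} with the better choice of $k$ for each cluster gives
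\begin{equation}\label{eq:upper}
\E[\alg]\le n\Big(c_b+\sqrt{b/n}+\max_{1\le s\le n}\eta(s)\Big).
\end{equation}
To bound $\eta$, we use $\pr[J\ge j]\le\binom sjp^j$ for integers $j\ge1$.

\paragraph{Upper bound in case (i)} Here $\zeta:=np^{b+1}\to0$, and $\gamma$ is a constant. Let $s_0=2(b+1)/\gamma$. For $s\le s_0$, we have $\eta(s)\le2^{s_0}\zeta$. For large $n$ we also have $2\le p^{-\gamma/2}$, so every $s>s_0$ satisfies
\[
\eta(s)\le n2^sp^{\gamma s}\le np^{\gamma s/2}\le\zeta .
\]
Thus $\E[\alg]\le(c_b+o(1))n$. By~\eqref{eq:greedy}, $\kappa(n,d)\le c_b+o(1)$.

\paragraph{Upper bound in case (ii)} Fix $\xi>0$ and take $b=\lceil(1+\xi)\beta\rceil$. Both $\mu_b$ and $\nu_b$ tend to $1/2$, so $\gamma\to1$. Its binary entropy $\mathsf H(\gamma)$ therefore tends to $0$. For $s\le b$ we have $\eta(s)=0$. For $s>b$ and large $n$, the inequalities $\gamma\ge1/2$ and $p\le1/2$ give
\[
\binom{s}{\lceil\gamma s\rceil}\le2^{\mathsf H(\gamma)s}\le p^{-\mathsf H(\gamma)s}.
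\]
Since $p=n^{-1/\beta}$, it follows for large $n$ that
\[
\eta(s)\le np^{(\gamma-\mathsf H(\gamma))b}\le n^{1-(1+\xi)(\gamma-\mathsf H(\gamma))}\le n^{-\xi/2}.
\]
The terms $n^{-\xi/2}$, $\sqrt{b/n}$ and $1/d$ are all $o(\beta^{-1/2})$. Hence \eqref{eq:greedy} and \eqref{eq:upper} yield
\[
1-\kappa(n,d)\ge\frac{1-o(1)}{\sqrt{2\pi(1+\xi)\beta}} .
\]
Letting $\xi\to0$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:best}}

Let $Q$ range over the $B$-subsets of $U$. We maximize $\sum_{Q,v}r_vx_{Q,v}\bar w_{Q,v}$ subject to
\[
\sum_{Q\ni u}y_Q\le1,\qquad 0\le x_{Q,v}\le y_Q,\qquad \sum_vr_vx_{Q,v}\le By_Q,\qquad\sum_Qx_{Q,v}\le1 .
\]
The optimum is at least $\mathrm{LP}(\mathcal U)$. To see this, let $\varphi$ be optimal for $\mathrm{LP}(\mathcal U)$. For each part $K$ of size $s\ge B$ and each $Q\subseteq K$, set
\[
y_Q=\frac{s/B}{\binom sB},\qquad x_{Q,v}=\frac{\varphi(K,v)}{\binom sB},
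\]
and set all other variables to zero. Each node of $K$ lies in a $B/s$ fraction of these sets, which gives the first constraint. The others follow from $s\ge B$ and the feasibility of $\varphi$. The objective equals $\mathrm{LP}(\mathcal U)$, because $\bar w_{K,v}$ is the average of $\bar w_{Q,v}$ over $Q\subseteq K$.

Now take an optimal $(x,y)$. Use each $Q$ with $y_Q>0$ as a label, with $P_Q$ uniform on $Q$ and
\[
a_Q=By_Q,\qquad \rho(Q,C,v)=\frac bB\cdot\frac{x_{Q,v}}{y_Q}\le\eps^3 .
\]
The first, third and fourth constraints give \eqref{eq:F1}, \eqref{eq:F2} and \eqref{eq:F3}, respectively. This is therefore a fractional coarsening with $d=B$. By~\eqref{eq:marginal},
\[
F_{u,v}=\frac{r_v}b\sum_Qx_{Q,v}\sum_{C\ni u}P_Q(C)\ \ge\ (1-\eps)\frac{r_v}{B}\sum_{Q\ni u}x_{Q,v}.
\]
Hence $\sum_{u,v}w_{u,v}F_{u,v}\ge(1-\eps)\mathrm{LP}(\mathcal U)$. The claim follows from Theorem~\ref{thm:round} and $c_b\ge1-\eps$. \qed

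\subsection{Proofs of Corollaries~\ref{cor:regions} and~\ref{cor:stable}}

\begin{proof}[Proof of Corollary~\ref{cor:regions}]
Let $f_{u,v}$ be the probability that the regional optimum matches $u$ to type $v$. This is a plan of value $\E[\opt^{(k)}]$. The region of $u$ receives $r_v/M$ arrivals of type $v$ in expectation, so $f_{u,v}\le r_v/M$. Since $T\le n$,
\[
f'_{u,v}=(1-\eps)f_{u,v}+\eps r_v/n
\]
is also a plan. It has $f'_{u,v}\le r_v/M$ and $f'_v\ge\eps r_v$, so it is $\eps M$-spread. Its value is at least $(1-\eps)\E[\opt^{(k)}]$, and Theorem~\ref{thm:spread} gives the first claim. For fixed $b$ and $k\ll n^{1/b}$, condition~\eqref{eq:cond} holds for some sequence $\eps\to0$.

For the last claim, choose an integer $d$ with $n^{1/b}\ll n/d\ll\min\{k,n^{1/(b-1)}\}$, and consider $H(n,d)$. The proof of Theorem~\ref{thm:stair}(i) bounds the value of every coarsening policy by $(c_{b-1}+o(1))n$. In a region with $X$ patients and $Y$ donors, the argument for~\eqref{eq:greedy} gives expected value at least $\min\{X,Y\}-n/d$. Both counts have mean $k$ and variance at most $k$, so $\E\min\{X,Y\}\ge k-2\sqrt k$. Summing over the regions gives $\E[\opt^{(k)}]=(1-o(1))n$.
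\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
Scale the weights to lie in $[0,1]$. Let $\Phi(t)$ be the expected hindsight optimum with independent numbers $\Poi(t)$ of patients and $\Poi(\theta t)$ of donors. Merging two independent markets shows that $\Phi$ is superadditive. It is also nondecreasing, and $0<\Phi(t)\le t$ for $t>0$. By Fekete's lemma, $\Phi(t)/t$ converges to some $\phi>0$.

Take $M=\lceil n/\ln n\rceil$, so that $k\sim\ln n$. Adding or removing one node changes an optimum by at most $1$. Comparing the actual numbers of nodes with Poisson numbers gives
\[
\E[\opt]=\Phi(n)+O(\sqrt n),\qquad \E[\opt^{(k)}]=M\big(\Phi(k)+O(\sqrt k)\big).
\]
Both quantities are $(\phi+o(1))n$.

Given the waitlist, round all weights down to multiples of $1/n$. This leaves finitely many donor types and lowers the weight of any matching by at most $1$. Take $\eps=1/\ln n$ and $b=\lfloor\sqrt{\ln n}\rfloor$. Then $(k/\eps)^b=n^{o(1)}$, so for large $n$ Corollary~\ref{cor:regions} applies to every waitlist. Averaging over the waitlist gives
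\[
\E[\alg]\ge(1-11\eps)\,c_b\,\big(\E[\opt^{(k)}]-1\big)=(\phi-o(1))n. \qedhere
\]
\end{proof}

\end{document}
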